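# Conditional Covariance Operators and Conditional Independence: A Short Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Fukumizu, Bach and Jordan on which kernel dimensionality reduction rests. Let $X=(U,V)$, let the kernels be bounded and measurable, and suppose that the relevant regression functions lie in the reproducing kernel Hilbert spaces of $U$ and $X$. The theorem states that $\Sigma_{YY|U}\ge\Sigma_{YY|X}$ and that, when the space for $Y$ is probability-determining, equality holds exactly when $Y$ and $V$ are conditionally independent given $U$. We obtain the equality case by reweighting the law of $Y$ with the weight $1+1_A-P(A\mid U)$, where $A$ is an event determined by $X$. The proof works on arbitrary measurable spaces. It uses no factorization of covariance operators, no conditional distributions, no separability and no $L^2$ density theorem.

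## 1 Introduction

Dimensionality reduction for regression seeks a part $U$ of an explanatory variable $X=(U,V)$ that carries everything $X$ says about a response $Y$. In probabilistic terms, the requirement is $Y\perp\!\!\!\perp V\mid U$. Fukumizu, Bach and Jordan [1, Theorem 5] (see also [2]) expressed this requirement as an equality of two operators on a reproducing kernel Hilbert space (RKHS). They assumed that the regression functions lie in the RKHSs of the predictors, and that the RKHS $\mathcal H_Y$ of the response determines probability measures.

A proof has two tasks. The first is to relate the operators to conditional expectations. In [1], and in the later treatment [3], this goes through Baker's factorization of cross-covariance operators [4]. Klebanov, Schuster and Sullivan [5] showed that, under the regression hypothesis, a direct range inclusion is enough to make sense of the inverse covariance operator involved.

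The second task is to deduce conditional independence from

$$E[g(Y)\mid X]=E[g(Y)\mid U]\quad\text{a.s., for each } g\in\mathcal H_Y. \tag{1}$$

Both [1] and [3] pass over this in one sentence, applying the determining property to the conditional laws of $Y$. An argument is needed, because the null set in Eq. (1) depends on $g$, and because conditional laws need not exist on general measurable spaces. One remedy is to assume that they exist and that $\mathcal H_Y$ is separable, as Huang, Deb and Sen do in a related result [6]. Another is to prove that $\mathcal H_Y+\mathbb R$ is dense in $L^2(P_Y)$ [3, Proposition 5] and then approximate indicator functions, as in the ensemble method of Yin and Li [7].

In this paper we replace both remedies by a single identity. It says that Eq. (1), integrated over an event, compares the integrals of $g$ under two ordinary probability measures. The definition of a probability-determining space then applies as it stands.

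The idea has close antecedents. Testing conditional independence against residuals, such as $1_A-P(A\mid U)$, goes back to Daudin [8]. A mean-zero function is turned into a pair of probability measures in the proof of [3, Proposition 5]. Gretton [9] uses weighted marginal measures to treat unconditional independence. Our contribution is to apply this device directly to the residual of an event, so that no intermediate theorem is needed.

Section 2 contains the whole proof. Section 3 compares it with earlier arguments, and Section 4 adapts it to the weaker regression hypothesis of [3].

## 2 Kernel characterization of conditional independence

### 2.1 Conditional independence and reweighting

Let $U,V,Y$ be random elements of arbitrary measurable spaces $\Omega_U,\Omega_V,\Omega_Y$, and put $X=(U,V)$. For a bounded measurable $\varphi:\Omega_Y\to\mathbb R$, write

$$\varphi_U=E[\varphi(Y)\mid U],\qquad \varphi_X=E[\varphi(Y)\mid X].$$

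Equalities between random variables are understood almost surely. We use conditional independence in its usual regression form: $Y\perp\!\!\!\perp V\mid U$ means that $\varphi_X=\varphi_U$ for every such $\varphi$ (see [10, Proposition 6.6] for the equivalence with the product form).

A class of bounded measurable functions on $\Omega_Y$ is *probability-determining*, or *characteristic*, if two probability measures coincide whenever they give the same integral to each function in the class.

**Lemma 1.** *If $g_X=g_U$ for every $g$ in a probability-determining class, then $Y\perp\!\!\!\perp V\mid U$.*

*Proof.* Fix $A\in\sigma(X)$. The random variable $w=1+1_A-P(A\mid U)$ is nonnegative and has mean one. Hence $Q_A(B)=E[w\,1_B(Y)]$ is a probability measure on $\Omega_Y$. For every bounded measurable $\varphi$,

$$\int\varphi\,dQ_A-\int\varphi\,dP_Y=E[1_A\,\varphi(Y)]-E[P(A\mid U)\,\varphi(Y)]=E[1_A(\varphi_X-\varphi_U)]. \tag{2}$$

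The last step uses $A\in\sigma(X)$ and $E[P(A\mid U)\varphi(Y)]=E[P(A\mid U)\varphi_U]=E[1_A\varphi_U]$.

The right side of Eq. (2) vanishes on the determining class, so $Q_A=P_Y$. It therefore vanishes for every $\varphi$. Since $\varphi_X-\varphi_U$ is $\sigma(X)$-measurable and $A\in\sigma(X)$ was arbitrary, $\varphi_X=\varphi_U$. ∎

### 2.2 Covariance operators and conditional expectations

Let $\mathcal H_U,\mathcal H_X,\mathcal H_Y$ be real RKHSs on $\Omega_U$, $\Omega_U\times\Omega_V$ and $\Omega_Y$, with bounded measurable kernels. In such a space $|f(z)|\le\|f\|\,k(z,z)^{1/2}$, and every element is bounded and measurable. For $Z,Z'\in\{U,X,Y\}$, the Riesz representation theorem thus gives a bounded *cross-covariance operator* $\Sigma_{ZZ'}:\mathcal H_{Z'}\to\mathcal H_Z$ with

$$\langle a,\Sigma_{ZZ'}b\rangle=\operatorname{Cov}[a(Z),b(Z')],\qquad \Sigma_{ZZ'}^*=\Sigma_{Z'Z}.$$

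For $Z\in\{U,X\}$, the regression hypothesis of [1] is

> **(R$_Z$)** For each $g\in\mathcal H_Y$ there is $h_g\in\mathcal H_Z$ with $g_Z=h_g(Z)$.

The *conditional covariance operator* is

$$\Sigma_{YY|Z}=\Sigma_{YY}-\Sigma_{YZ}\tilde\Sigma_{ZZ}^{-1}\Sigma_{ZY}, \tag{3}$$

where $\tilde\Sigma_{ZZ}^{-1}$ is a right inverse of $\Sigma_{ZZ}$, defined on its range. In [1] it is the right inverse with values in $(\operatorname{Ker}\Sigma_{ZZ})^\perp$, but the choice will not matter. The following formula is known [1, Theorem 3]. We prove it directly, starting from the range inclusion as in [5, Theorem 4.1].

**Lemma 2.** *Under (R$_Z$), Eq. (3) defines a bounded self-adjoint operator on $\mathcal H_Y$, and for all $f,g\in\mathcal H_Y$,*

$$\langle f,\Sigma_{YY|Z}\,g\rangle=E[f(Y)g(Y)]-E[f_Z\,g_Z]. \tag{4}$$

*Proof.* For $a\in\mathcal H_Z$, conditioning on $Z$ gives $\operatorname{Cov}[a(Z),g(Y)]=\operatorname{Cov}[a(Z),h_g(Z)]$. Thus $\Sigma_{ZY}g=\Sigma_{ZZ}h_g$. So $b=\tilde\Sigma_{ZZ}^{-1}\Sigma_{ZY}g$ is defined and satisfies $\Sigma_{ZZ}b=\Sigma_{ZZ}h_g$. Since also $\Sigma_{ZY}f=\Sigma_{ZZ}h_f$,

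$$\langle f,\Sigma_{YZ}b\rangle=\langle\Sigma_{ZZ}h_f,b\rangle=\langle h_f,\Sigma_{ZZ}h_g\rangle=\operatorname{Cov}[f_Z,g_Z].$$

Subtract this from $\langle f,\Sigma_{YY}g\rangle=\operatorname{Cov}[f(Y),g(Y)]$. The products of means cancel, leaving Eq. (4), whose right side is a bounded symmetric bilinear form. ∎

### 2.3 The main theorem

Theorem 5 of [1] is the case of the following statement in which the kernels are continuous and $\mathcal H_X$ is the tensor product of $\mathcal H_U$ with an RKHS on $\Omega_V$.

**Theorem 3.** *Let $\mathcal H_U,\mathcal H_X,\mathcal H_Y$ have bounded measurable kernels, and assume (R$_U$) and (R$_X$). Then*

$$\Sigma_{YY|U}\ge\Sigma_{YY|X} \tag{5}$$

*as self-adjoint operators. If $\mathcal H_Y$ is probability-determining, then*

$$\Sigma_{YY|U}=\Sigma_{YY|X}\iff Y\perp\!\!\!\perp V\mid U. \tag{6}$$

*In particular, Eq. (6) holds if $\mathcal H_Y$ has a Gaussian kernel on $\mathbb R^\ell$ or on a Borel subset of it.*

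*Proof.* The tower property gives $E[f_Xg_U]=E[f_Ug_X]=E[f_Ug_U]$. Hence, by Eq. (4),

$$\langle f,(\Sigma_{YY|U}-\Sigma_{YY|X})g\rangle=E[f_Xg_X]-E[f_Ug_U]=E[(f_X-f_U)(g_X-g_U)]. \tag{7}$$

Taking $f=g$ proves Eq. (5). Eq. (7) also shows that the operators are equal exactly when $g_X=g_U$ for all $g\in\mathcal H_Y$. Conditional independence implies this by definition, and Lemma 1 gives the converse.

For the last assertion we recall the standard Fourier argument (cf. [11]). Let $\gamma(y)=\exp(-\|y\|^2/2\sigma^2)$, and let $Q,Q'$ be probability measures that agree on $\mathcal H_Y$. Integrating first in one variable and then in the other gives

$$0=\iint\gamma(y-y')\,d(Q-Q')(y)\,d(Q-Q')(y')=\int|\hat Q(t)-\hat Q'(t)|^2\,d\nu(t).$$

Here $\nu=N(0,\sigma^{-2}I)$, so that $\gamma(y)=\int e^{it\cdot y}d\nu(t)$, and the second equality is Fubini's theorem. The characteristic functions $\hat Q,\hat Q'$ are continuous and $\nu$ has a positive density. So $\hat Q=\hat Q'$, and $Q=Q'$. ∎

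## 3 Comparison with earlier proofs

Table 1 lists what each argument uses for Eqs. (5) and (6). Its third row is the shortest complete route, valid on arbitrary measurable spaces, that we know how to assemble from earlier work.

| | Operator formula | Inequality | From Eq. (1) to conditional independence |
|---|---|---|---|
| [1] | Baker's factorization and a regression identity | Conditional law of total variance | Conditional laws; null sets not discussed |
| [3], under a density hypothesis | Baker's factorization, a variational formula and approximation | Variational formula | Conditional laws; null sets not discussed |
| [3], [5] and [7] combined | Range inclusion | Tower property | $L^2$ density theorem, then approximation |
| Section 2 | Range inclusion | Tower property | Eq. (2) |

*Table 1: Ingredients of the proofs.*

We claim no novelty for Lemma 2 or Eq. (7). The gain over the third row is in the last column, which is the only place where the determining property is used.

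The density route first supposes that $\mathcal H_Y+\mathbb R$ is not dense in $L^2(P_Y)$ and takes a nonzero $\psi$ in its orthogonal complement. As $\psi$ may be unbounded, it forms the measures $|\psi|\,dP_Y$ and $(|\psi|-\psi)\,dP_Y$, normalizes them, and reaches a contradiction. It then approximates each indicator by elements of $\mathcal H_Y+\mathbb R$ and passes to the limit in Eq. (1), using the $L^2$ continuity of conditional expectation.

Lemma 1 needs none of these steps. The residual $1_A-P(A\mid U)$ is explicit, has mean zero and is at least $-1$, so adding one already makes it a probability density. The null sets in Eq. (1) cause no difficulty either, because we integrate over $A$ before letting $g$ vary.

## 4 Extension to regression functions outside the RKHS

Hypothesis (R$_Z$) can fail in simple cases [5]. For this reason [3] uses a definition of $\Sigma_{YY|Z}$ that always makes sense, together with a density hypothesis. Our proof carries over with a change to Lemma 2 only. Nothing in this section is needed for Theorem 3.

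The definition in [3] can be written as

$$\Sigma_{YY|Z}=\Sigma_{YY}-R^*R,\qquad\text{where }\ \Sigma_{ZZ}^{1/2}R=\Sigma_{ZY},\quad \operatorname{Range}R\subset(\operatorname{Ker}\Sigma_{ZZ})^\perp. \tag{8}$$

In the notation there, $R=V_{ZY}\Sigma_{YY}^{1/2}$. There is at most one such $R$, because $\Sigma_{ZZ}^{1/2}$ is injective on $(\operatorname{Ker}\Sigma_{ZZ})^\perp$. We construct it in the proof below.

For $Z\in\{U,X,Y\}$, define $J_Z:\mathcal H_Z\to L^2(P)$ by $J_Za=a(Z)-E[a(Z)]$, and let $M_Z$ be the closure of its range. For $Z\in\{U,X\}$ we use Assumption B\* of [5]:

> **(R$'_Z$)** For each $g\in\mathcal H_Y$, the variable $g_Z-E[g(Y)]$ lies in $M_Z$.

This follows from (R$_Z$). Since centering is continuous on $L^2$, it also follows from the hypothesis of [3] that $\mathcal H_Z+\mathbb R$ is dense in $L^2(P_Z)$.

**Theorem 4.** *Let the kernels be bounded and measurable, and define the conditional covariance operators by Eq. (8). If $M_U\subset M_X$, then Eq. (5) holds. If (R$'_U$) and (R$'_X$) hold, then Eq. (5) holds, and so does Eq. (6) when $\mathcal H_Y$ is probability-determining. Under (R$_Z$), definitions (3) and (8) agree.*

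*Proof.* We have $\Sigma_{ZZ'}=J_Z^*J_{Z'}$, so $\|\Sigma_{ZZ}^{1/2}a\|=\|J_Za\|$. The map $\Sigma_{ZZ}^{1/2}a\mapsto J_Za$ therefore extends to an isometry $T$ from $(\operatorname{Ker}\Sigma_{ZZ})^\perp$ onto $M_Z$. Set $T=0$ on $\operatorname{Ker}\Sigma_{ZZ}$. Then $J_Z=T\Sigma_{ZZ}^{1/2}$ is the polar decomposition, and $TT^*$ is the orthogonal projection $\Pi_Z$ onto $M_Z$. The operator $R=T^*J_Y$ meets both conditions in Eq. (8), so

$$\Sigma_{YY|Z}=J_Y^*(I-\Pi_Z)J_Y.$$

This is the operator form of [3, Proposition 2]; see also [12]. If $M_U\subset M_X$, then $\Pi_U\le\Pi_X$, which gives Eq. (5).

The residual $g(Y)-g_Z$ is orthogonal to $M_Z$. Under (R$'_Z$) we thus have $\Pi_ZJ_Yg=g_Z-E[g(Y)]$, and the last display becomes Eq. (4). The proof of Theorem 3 used the operators only through Eq. (4), so it applies unchanged. Finally, under (R$_Z$) both definitions satisfy Eq. (4), so they agree. ∎

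## 5 Conclusion

Under the hypotheses of [1], the kernel characterization of conditional independence comes down to two identities. Eq. (7) identifies the gap between the two operators with the mean square of $g_X-g_U$. Eq. (2) writes the integral of $g_X-g_U$ over an event in $\sigma(X)$ as a difference of expectations under two probability measures.

The second identity involves no kernel. Lemma 1 therefore applies equally to other probability-determining classes of bounded functions, such as sines and cosines or indicators of half-lines for a real response.
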